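# Nearly Parametric and Minimax Rates for Sieve Estimation of the State Price Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu and Qu (2021) estimate the state price density from $n$ option prices by a penalized, sign-constrained Gauss–Hermite regression. For light-tailed densities with Hermite coefficients of order $e^{-pj^r}$, their pointwise error bound is never smaller than $n^{-1/6}$. We improve it, taking $0<r\le1$. If their source condition holds at an admissible subpolynomial truncation order, the same estimator, retuned, converges at the rate $n^{-1/2+\epsilon}$. This holds at every point when $r\ge1/2$ and at nondegenerate points otherwise. For i.i.d. strikes whose density is positive and continuous at the point of interest, no source condition is needed. With Gaussian errors and a strike density decaying like $e^{-c|z|^b}$, $2\le b\le\infty$, the minimax rate is
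$$n^{-1/2}\max\{(\log n)^{1/(2r)},\ (\log n/\log\log n)^{1-1/b}\}^{5/2},$$
and the estimator attains it once the sign constraint is dropped. When $1/(2r)+1/b>1$, we also obtain the exact minimax constant. For bounded penalties and sufficiently large truncation orders, the unconstrained estimator is asymptotically normal.

**Keywords:** state price density, Hermite sieve, Tikhonov regularization, source condition, minimax rate.

**JEL codes:** C13, C14, G13.

## 1 Introduction

A state price density (SPD) attaches a price to each possible value of an asset at a future date, and so determines the price of every European claim on that asset. By Breeden and Litzenberger (1978), it can be read from the curvature of option prices in the strike. Quotes are noisy and finite in number, however, so it matters how accurately one cross-section can reveal the density.

Lu and Qu (2021), hereafter LQ, regress call and put prices on the prices generated by $J+1$ Hermite functions, with a Tikhonov penalty of size $\alpha$ and a sign constraint. They assume that the standardized density $f$ has lighter than exponential tails and Hermite coefficients of order $e^{-pj^r}$. Their Theorem 1 gives
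$$\hat f(x)-f(x)=O_p\big((\alpha/n)^{1/4}J^{1/2+\nu}+\sqrt{J/\alpha}\big).\tag{1}$$
The exponent $\nu$ comes from a source condition, their Assumption 5(ii), which ties $f$ to the spectrum of the sample Gram matrix. No tuning makes (1) smaller than $n^{-1/6}$, and LQ report the rate $n^{-1/7}$.

This paper proves four results for the same densities, with $0<r\le1$ and independent pricing errors.

(a) Suppose the source condition holds at an admissible order $J_0=n^{o(1)}$. Then the LQ estimator with $J=\lfloor J_0/20\rfloor$ and $\alpha=1$ has error $O_p(n^{-1/2+\epsilon})$ for every $\epsilon>0$. No assumption on the strikes is added. When $r<1/2$, the point $x$ must be nondegenerate.

(b) The source condition can fail even when both $f$ and the strike distribution are normal. It is not needed for i.i.d. strikes with a density that is positive and continuous at $x$. Suitable tuning then gives the rate $n^{-1/2}$ times a power of $\log n$.

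(c) For Gaussian errors and strike densities with tails $e^{-c|z|^b}$, $2\le b\le\infty$, we find the minimax rate including its logarithmic factors. Its form changes on the line $1/(2r)+1/b=1$. The LQ estimator without the sign constraint attains it on both sides.

(d) For such i.i.d. designs, a bounded penalty and large enough $J$, the unconstrained estimator is asymptotically normal with a feasible standard error. If the errors are Gaussian, $1/(2r)+1/b>1$, and the put strikes and integration range are $o_p(\log n)$, its risk comes arbitrarily close to the exact minimax constant.

Earlier work falls into two groups. The first concerns option data. Aït-Sahalia and Lo (1998) and Aït-Sahalia and Duarte (2003) study kernel and local polynomial methods under finite smoothness. Lim and Zhang (2026) obtain minimax rates for basket options over Sobolev classes. Qu and Zhang (2025) carry the Gauss–Hermite approach over to American options. The closest paper in this group is Yuan (2009), who reports an integrated squared error of order $(\log n)^4/n$ for least squares over lognormal mixtures with parameters in a compact set. Those mixtures form a subclass of our case $r=1$. His theorem concerns a different estimator and loss, and is an upper bound only.

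The second group concerns the direct estimation of very smooth functions, where nearly parametric rates are a known phenomenon. Golubev, Levit, and Tsybakov (1996) and Lepski and Levit (1998) obtain exact pointwise constants for classes defined by analyticity or Fourier decay. The band-limited perturbations behind (d) follow their approach. The quantity $\log n/\log\log n$ appears for entire functions in Ibragimov (2001). It also appears in Batenkov, Demanet, and Mhaskar (2019), who use weighted polynomials for extrapolation under deterministic noise. These results do not give the rate of a global Hermite regression on option prices. Nor do they show how the minimax rate depends on the tails of the strike distribution.

Our argument rests on one observation. The Gram matrix may have very small eigenvalues, but a sieve element that generates small prices must itself be small at $x$. We prove this once from the source condition, by testing it against a nonlinear function of the prices, and once from the strike distribution.

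Section 2 describes the estimator, Section 3 states the results, and Section 4 concludes. The Appendix contains the proofs.

## 2 The estimator

Let $S$ be the spot price and let $s=\sigma\sqrt\tau>0$ be the at-the-money implied volatility times the square root of the maturity. Both are held fixed. As in LQ, $f$ is the density of the excess log return divided by $s$, and $z_i$ is the $i$th strike on the same scale. The SPD of the terminal price $S_T$ is $f(x)/(sS_T)$, so pointwise results for $f$ transfer to it. We observe
$$y_i=\int g_i(t)f(t)\,dt+\varepsilon_i,\qquad g_i(t)=\begin{cases}S(e^{st}-e^{sz_i})^+&\text{for a call (type }+),\\ S(e^{sz_i}-e^{st})^+&\text{for a put (type }-),\end{cases}$$
for $i=1,\dots,n$. Write $Z$ for the collection of strikes and types, and put $\ell=\log n$.

### 2.1 The estimation procedure

Let $h_0,h_1,\dots$ be the orthonormal Hermite functions, with $h_0(t)=\pi^{-1/4}e^{-t^2/2}$. Let $V_J$ be the span of $h_0,\dots,h_J$ and $\Pi_J$ the orthogonal projection onto it. We identify an element of $V_J$ with its coefficient vector. Define
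$$(Xv)_i=\int_{-m}^{m}g_i(t)v(t)\,dt.$$
On $V_J$, the map $X$ is the regressor matrix. LQ also truncate these integrals, in both their implementation and their proof, and they recommend $m=\max\{10,\log n\}$.

The LQ estimator is
$$\hat f=\arg\min\big\{\|y-Xv\|^2+v^\top Qv:\ v\in V_J,\ \inf_t v(t)\ge\eta\big\},$$
where $\eta<0$ is fixed. The penalty $Q$ is either $\alpha I$ or the positive part of the symmetric matrix $\alpha I-X^\top X$. With $A=X^\top X+Q$, both choices satisfy
$$0\le Q\le\alpha I,\qquad A\ge\alpha I.\tag{2}$$
We write $\hat f_u$ for the minimizer without the constraint. Thus $\hat f_u(x)=\omega^\top y$, where $\omega=XA^{-1}h(x)$ and $h(x)=(h_0(x),\dots,h_J(x))^\top$. Replacing $\hat f_u$ by its positive part cannot increase its pointwise error.

### 2.2 Discussion

The errors of both estimators are controlled by
$$\Lambda^2=h(x)^\top A^{-1}h(x)=\sup_{0\ne v\in V_J}\frac{v(x)^2}{v^\top Av}.\tag{3}$$
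This is an inverse-problem version of the reciprocal of a regularized Christoffel function (Pauwels, Bach, and Vert, 2018). Using only $A\ge\alpha I$ gives $\Lambda^2=O(J/\alpha)$, which corresponds to the second term in (1). We show that $\Lambda^2$ is nearly of order $1/n$.

The link between prices and densities is the operator
$$Lw=\frac{w''+sw'}{Ss}.$$
If the call or put price of $v$ at strike $z$ is $e^{sz}w(z)$, then $v=Lw$. This is the Breeden–Litzenberger relation in the present variables.

## 3 Properties of the estimator

The point $x$ is fixed throughout. Three assumptions are common to all the upper bounds.

**Assumption 1** *The density $f$ belongs to the class $\mathcal F(M)$ of continuous probability densities with*
$$f(t)\le Me^{-a|t|^\kappa}\quad(t\in\mathbb R),\qquad|\langle f,h_j\rangle|\le Me^{-pj^r}\quad(j\ge0),$$
*where $a,p>0$, $1<\kappa<2$ and $0<r\le1$.*

This is Assumption 3 of LQ. The upper limits on $\kappa$ and $r$ exclude no density, because both exponents can be lowered. A density with $r>1$ is treated as having $r=1$, including in the conditions on truncation orders below.

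**Assumption 2** *(i) Given $Z$, the errors are independent with mean zero and variances $\sigma_i^2\le\bar\sigma^2$. (ii) $m=O(\ell)$ and $m^\kappa/\ell\to\infty$. The maximum $\bar z$ of $m$ and the put strikes satisfies $\bar z=O_p(\ell)$.*

This corresponds to Assumption 4 of LQ. The uniform variance bound is implicit in the proof of their Lemma A.3.

**Assumption 3** *The tuning parameters are nonrandom, $J\le n^{1/3}$, and $\alpha\ge n^{-D}$ for some $D\ge1$. For some $\epsilon_0>0$, with probability tending to one,*
$$pJ^r\ge(1/2+\epsilon_0)\ell+s\bar z.\tag{4}$$

Inequality (4) follows from the requirement $J^r/\ell\to\infty$ in LQ. It also allows $J$ to be of exact order $\ell^{1/r}$.

### 3.1 Convergence under the source condition

For an order $J_0$, let $\Gamma$ be the matrix $X^\top X/n$ on $V_{J_0}$. The source condition of LQ is
$$\gamma:=\big[(\Pi_{J_0}f)^\top\Gamma^{-1/2}(\Pi_{J_0}f)\big]^{1/2}=O_p(J_0^\nu)\quad\text{for some }\nu<\infty,\tag{5}$$
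with $\gamma=\infty$ if $\Gamma$ is singular. Call $x$ *nondegenerate* if $f''-sf'$, or one of its derivatives, is nonzero at $x$.

**Theorem 1** *Let Assumptions 1–3 hold. Suppose (5) holds at an order $J_0$ with $J_0^r/\ell\to\infty$ and $J_0=n^{o(1)}$, and let $J\le J_0/20$. If $x$ is nondegenerate, then for every $\epsilon>0$,*
$$\hat f(x)-f(x)=O_p\big(n^{-1/2+\epsilon}\sqrt{1+\alpha}\big),$$
*and the same holds for $\hat f_u$. If $r\ge1/2$, every $x\in\mathbb R$ is nondegenerate.*

LQ obtain $n^{-1/7}$ with an order that is a power of $\log n$. Under the same source condition, $J=\lfloor J_0/20\rfloor$ and $\alpha=1$ give $n^{-1/2+\epsilon}$. Keeping their recommended scale $\alpha\asymp n^{1/3}$ gives $n^{-1/3+\epsilon}$.

### 3.2 Convergence without the source condition

Condition (5) excludes a basic example.

**Proposition 1** *Let Assumption 2(ii) hold, let $f$ be a normal density, and let $\max_i|z_i|=O_p(\sqrt\ell)$, as for normally distributed strikes. Then (5) fails for every sequence $J_0\le n$ with $J_0/\ell\to\infty$.*

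We therefore replace (5) by a condition on the strikes alone. We use the convention $1/\infty=0$.

**Assumption 4** *The pairs (strike, type) are i.i.d. The call and put strikes have bounded subdensities $q_+$ and $q_-$ that are continuous at $x$, and $q=q_++q_-$ satisfies $q(x)>0$. Either $b=\infty$, or $2\le b<\infty$ and there are $c_1,c_2>0$ such that*
$$q_\pm(t)\ge c_1q_\pm(x)e^{-c_2|t-x|^b}\quad\text{for all }t.$$

The case $b=\infty$ puts no lower bound on the tails. It covers bounded strike ranges and, away from the money, samples of out-of-the-money options only. The case $b=2$ covers normal and heavier tails. Define
$$\ell_*=\frac{\ell}{\log(e+\ell^{1-1/b}/\sqrt J)},\qquad\Omega=\sqrt J+\ell_*^{\,1-1/b}.$$

**Theorem 2** *Let Assumptions 1–4 hold. Then, uniformly over $\mathcal F(M)$,*
$$\hat f_u(x)-f(x)=O_p\Big(\Omega^{5/2}\sqrt{\frac{1+\alpha}{n}}\Big),\qquad\hat f(x)-f(x)=O_p\Big(\Omega^{5/2}\sqrt{\frac{J+\alpha}{n}}\Big).$$

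Suppose $P(\bar z\le B\ell)\to1$. This holds for some $B$ if the put strikes have an exponential or lighter right tail. Take $\alpha=1$ and $J=\lceil K\ell^{1/r}\rceil$ with $pK^r>1/2+sB$. Then $\hat f_u$ converges at the rate
$$\delta_n=n^{-1/2}\times\begin{cases}(\log n)^{5/(4r)}&\text{if }\frac1{2r}+\frac1b\ge1,\\[4pt] (\log n/\log\log n)^{\frac52(1-1/b)}&\text{if }\frac1{2r}+\frac1b<1,\end{cases}$$
and $\hat f$ converges at the rate $\delta_n(\log n)^{1/(2r)}$. The next result shows that $\delta_n$ cannot be improved when the tails of $q$ are of the stated order.

**Theorem 3** *Let the errors be i.i.d. $N(0,\sigma_\varepsilon^2)$, with $\sigma_\varepsilon>0$, and independent of $Z$. Let the strikes be i.i.d. with a bounded density $q$, and let $b\in[2,\infty]$. If $2<b<\infty$, assume $q(t)\le Ce^{-c_3|t-x|^b}$ for some $C,c_3>0$. If $b=\infty$, assume $q$ has compact support. Let $M$ be large enough that $\mathcal F(M/2)$ contains the standard normal density. Then, for some $c>0$,*
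$$\liminf_{n\to\infty}\ \inf_T\ \sup_{f\in\mathcal F(M)}P_f\big(|T-f(x)|\ge c\,\delta_n\big)>0,$$
*where the infimum is over all estimators.*

For $r\le1/2$, the tails of the strike distribution do not affect the minimax rate. For $r>1/2$, they can. At $r=1$, the rate is $n^{-1/2}(\log n)^{5/4}$ for normal strikes and $n^{-1/2}(\log n/\log\log n)^{5/2}$ for a bounded strike range. Options far from the money therefore help to estimate the center of the density.

### 3.3 Asymptotic distribution and efficiency

Let $\hat\varepsilon=y-X\hat f_u$ and
$$\mathcal V=\frac{e^{-2sx}}{5\pi S^2s^2q(x)}.$$
For an estimator $T$, let $\mathcal R(T)=\sup_{f\in\mathcal F(M)}E_f[(T-f(x))^2\mid Z]$.

**Theorem 4** *Let Assumptions 1, 2 and 4 hold, and let $n^{-D}\le\alpha=O(1)$ for some $D\ge1$.*

*(i) Suppose Assumption 3 holds and $J/\ell^{2-2/b}\to\infty$. Then $n(2J)^{-5/2}\|\omega\|^2\to_p\mathcal V$. If, in addition, the conditional variances of the errors are uniformly bounded away from zero and their conditional fourth moments are uniformly bounded, then*
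$$\frac{\hat f_u(x)-f(x)}{(\sum_i\omega_i^2\hat\varepsilon_i^2)^{1/2}}\to_d N(0,1).$$

*(ii) Let the errors and $M$ be as in Theorem 3. Suppose $1/(2r)+1/b>1$ and $\bar z=o_p(\ell)$, and put $J_*=(\ell/(2p))^{1/r}$. Then*
$$\inf_T\mathcal R(T)=(1+o_p(1))\,\sigma_\varepsilon^2\,\mathcal V\,\frac{(2J_*)^{5/2}}{n}.$$
*For every $\epsilon>0$, the choice $J=\lceil(1+\epsilon)J_*\rceil$ gives $\mathcal R(\hat f_u)/\inf_T\mathcal R(T)\to_p(1+\epsilon)^{5/2}$.*

Part (i) applies with $b=\infty$ to the rule $J=\lceil2(n/\log n)^{1/5}\rceil$ of LQ. With a bounded penalty, the usual heteroskedasticity-robust interval around $\hat f_u(x)$ is then asymptotically valid without knowledge of $p$ or $r$. In part (ii), the condition on $\bar z$ holds if $m=\ell/\log\ell$ and the put strikes have normal or lighter tails.

## 4 Conclusion

Under either a source condition or a condition on the strike distribution, the suitably tuned Gauss–Hermite estimator has a nearly parametric pointwise rate. Its unconstrained version is rate optimal in the settings covered by both Theorems 2 and 3, and it approaches the optimal constant under Theorem 4(ii).

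Several questions remain open here. We do not know whether the extra factor $\sqrt J$ for the constrained estimator is necessary. Theorem 1 does not cover degenerate points or polynomial orders $J_0$. The optimal $J$ depends on $p$ and $r$, and we have not studied a data-driven choice. We also do not determine the exact constant when $1/(2r)+1/b\le1$.

## Appendix: Proofs

We write $\|\cdot\|$ for the Euclidean or $L^2(\mathbb R)$ norm, $\|v\|_A^2=v^\top Av$, and $\operatorname{sinc}t=(\sin t)/t$. The sample size is large, and the positive constants $c,C$ may change from line to line. A quantity is *negligible* if it is of smaller order than every power of $1/n$. Bounds involving a unit vector $v\in V_J$ are uniform in $v$.

We fix $B$ and work on the event where $\bar z\le B\ell$ and, whenever Assumption 3 is imposed, (4) holds. The limiting probability of the complement can be made arbitrarily small.

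We use Bernstein's inequality (Boas, 1954, Chapter 11): if $G$ is entire of exponential type at most $R$ and bounded on $\mathbb R$, then $\|G^{(i)}\|_\infty\le R^i\|G\|_\infty$.

**Lemma A.1** *Under Assumptions 1–3, uniformly over $\mathcal F(M)$,*
$$|\hat f_u(x)-f(x)-\omega^\top\varepsilon|\le\sqrt{\alpha M}\,\|Q^{1/2}A^{-1}h(x)\|+o(\Lambda+n^{-1/2}).\tag{A.1}$$
*The conditional mean squared errors of $\hat f_u(x)$ and $\hat f(x)$ are at most $C\Lambda^2(1+\alpha)+o(1/n)$ and $C\Lambda^2(J+\alpha)+o(1/n)$, respectively.*

**Proof.** Put $\beta=\Pi_Jf$ and write $y=X\beta+\rho+\varepsilon$. For each $\theta\in(0,1)$, we have $\sum_{j>J}e^{-pj^r}\le C_\theta e^{-(1-\theta)pJ^r}$. Taking $\theta$ small and using (4), $\bar z\le B\ell$ and $|h_j|\le1$, we get
$$\|f-\beta\|_\infty\le Cn^{-(1+\epsilon_0)/2}e^{-s\bar z}.$$
On $[-m,m]$ we have $g_i\le Se^{s\bar z}$, and everywhere $g_i(t)\le S(e^{st}+n^{sB})$. Since $m^\kappa/\ell\to\infty$, the integral $\int_{|t|>m}g_if$ is negligible. Hence $\max_i|\rho_i|=o(n^{-1/2})$ and $\|\rho\|=o(1)$.

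The normal equations give
$$\hat f_u-\beta=A^{-1}(X^\top\varepsilon+X^\top\rho-Q\beta),\tag{A.2}$$
and the definition of $\Lambda$ gives
$$\Lambda^2=\|\omega\|^2+\|Q^{1/2}A^{-1}h(x)\|^2.\tag{A.3}$$
As $\|Q^{1/2}\beta\|^2\le\alpha\|f\|^2\le\alpha M$, we obtain (A.1) and the bound for $\hat f_u$.

The matrix $XA^{-1}X^\top$ has eigenvalues in $[0,1]$ and rank at most $J+1$. Therefore (A.2) gives $E[\|\hat f_u-\beta\|_A^2\mid Z]\le C(J+\alpha)$. The estimator $\hat f$ is the $\|\cdot\|_A$-projection of $\hat f_u$ onto a closed convex set. That set contains $\beta$, because $f\ge0>\eta$ and $\|f-\beta\|_\infty\to0$. Thus
$$|\hat f(x)-\beta(x)|\le\Lambda\|\hat f-\beta\|_A\le\Lambda\|\hat f_u-\beta\|_A.\qquad\blacksquare$$

**Lemma A.2** *(a) For every order $J'$, every $v\in V_{J'}$ and every $i\ge0$,*
$$\|v'\|^2+\|tv\|^2\le(2J'+1)\|v\|^2,\qquad\|v^{(i)}\|_\infty\le(2J'+2i+2)^{i/2+1/4}\|v\|.$$

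*(b) For a unit vector $v\in V_J$ and $z\in\mathbb R$, put $w_\pm(z)=S\int_z^{\pm m}(e^{s(t-z)}-1)v(t)\,dt$. Then $Lw_\pm=v$, and $(Xv)_i=e^{sz_i}w_\pm(z_i)$ for an option of type $\pm$ with $|z_i|\le m$. Moreover, with $C$ independent of $N$,*
$$|w_\pm^{(i)}(z)|\le n^Ce^{(s+1)|z|}\big(s+\sqrt{2J+2N}\big)^i\qquad(0\le i\le N).\tag{A.4}$$

**Proof.** The first inequality in (a) follows from $-h_j''+t^2h_j=(2j+1)h_j$. Since $v'\in V_{J'+1}$, it can be iterated. The second then follows from $\|u\|_\infty^2\le\|u\|\|u'\|$.

The identities in (b) follow by differentiation and from the definition of $X$. By Cauchy–Schwarz, $|w_\pm(z)|$ and $|w_\pm'(z)|$ are at most $\Theta=Ce^{(s+1)(m+|z|)}$, and we may assume $\Theta\ge Ss$. Put $R=s+\sqrt{2J+2N}\ge s+1$. Part (a) gives $|v^{(i)}|\le R^{i+1}$ for $i\le N-2$. The recursion $w_\pm^{(i+2)}=Ssv^{(i)}-sw_\pm^{(i+1)}$ then gives $|w_\pm^{(i)}|\le\Theta R^i$ by induction. Finally, $m=O(\ell)$. ∎

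**Lemma A.3** *Let $G$ be smooth, with all derivatives of at most exponential growth, and put $u=Gh_0$.*

*(a) We have $\int Lu=0$ and $\int g_iLu=e^{sz_i}u(z_i)$. Also $Lu=\tilde Gh_0$, where*
$$\tilde G=\frac{G''+(s-2t)G'+(t^2-st-1)G}{Ss},$$
*and*
$$|\langle Lu,h_j\rangle|\le(2(j-N))^{-N/2}\|\tilde G^{(N)}h_0\|\qquad(0\le N<j).\tag{A.5}$$

*(b) Let $J'\le n$, $N/\ell\to\infty$ and $N=o(J')$. Suppose $|G^{(i)}(t)|\le n^Ce^{C|t|}R^i$ for $i\le N+2$, where $1\le R^2\le2(1-\delta)J'$ for a fixed $\delta>0$. Put $v_1=\Pi_{J'}Lu$. Then $\|v_1-Lu\|$, $\|v_1-Lu\|_\infty$ and $\max_i|(Xv_1)_i-e^{sz_i}u(z_i)|$ are negligible.*

**Proof.** In the sense of distributions, $(g_i''-sg_i')/(Ss)$ is a point mass of size $e^{sz_i}$ at $z_i$, for either type. Integration by parts gives the two integrals, and the formula for $\tilde G$ is a direct computation. The identity $(h_0h_{j-1})'=-\sqrt{2j}\,h_0h_j$ gives
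$$\langle\tilde Gh_0,h_j\rangle=(2j)^{-1/2}\langle\tilde G'h_0,h_{j-1}\rangle.$$
Applying this $N$ times proves (A.5).

In (b), Leibniz's rule gives $\|\tilde G^{(N)}h_0\|\le n^CR^N$. Hence
$$\sum_{j>J'}|\langle Lu,h_j\rangle|\le n^CJ'\Big(\frac{R^2}{2(J'-N)}\Big)^{N/2},$$
which is negligible. This proves the first two claims and shows that $X(v_1-Lu)$ is negligible. The integral $\int_{|t|>m}g_iLu$ is also negligible, since $|Lu(t)|\le n^Ce^{-t^2/4}$ and $m^2/\ell\to\infty$. ∎

**Lemma A.4** *For each integer $j\ge3$ there is a constant $C_j$ with the following property. If $I$ is an interval of length $\lambda$, $E\subset I$ has measure at least $\lambda/4$, and $u\in C^j(I)$, then*
$$\max_{i\le2}\lambda^i\sup_I|u^{(i)}|\le C_j\Big(\lambda^{-1}\int_E|u|+\lambda^j\sup_I|u^{(j)}|\Big).$$

**Proof.** Rescale so that $\lambda=1$. By Taylor's theorem it suffices to treat a polynomial $P$ of degree less than $j$. By Markov's inequality, $|P|\le8\int_E|P|$ on a subset of $E$ of measure at least $1/8$. That subset contains $j$ points at mutual distances of at least $1/(16j)$. Lagrange interpolation at these points gives the bound. ∎

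**Proof of Theorem 1.** Put $\phi=(f''-sf')/(Ss)$. Lemma A.2(a) gives
$$\|f^{(i)}\|_\infty\le M\sum_je^{-pj^r}(2j+2i+2)^{(i+1)/2}\le(C(i+1))^{(i+1)/(2r)},\tag{A.6}$$
where the last step maximizes $j^{(i+1)/2}e^{-pj^r/2}$ over $j$ and uses $r\le1$. For $r\ge1/2$, this shows that $\phi$ is real analytic. It is not identically zero, because no linear combination of $1$ and $e^{st}$ is a density. This proves the last claim of the theorem.

Fix $\epsilon>0$. Since $J_0=n^{o(1)}$, we may work on the event $\gamma\le n^\epsilon$. For a unit vector $v\in V_J$, put $\mu=n^{-1/2}\|Xv\|+n^{-D}$. We show that
$$|v(x)|\le Cn^{21\epsilon}\mu.\tag{A.7}$$
By (2), $\mu^2\le4\|v\|_A^2/n$, so (A.7) gives $\Lambda\le Cn^{21\epsilon-1/2}$. The theorem then follows from Lemma A.1, because $J=n^{o(1)}$ and $\epsilon$ is arbitrary.

*Step 1: a test function.* For $v_1\in V_{J_0}$, two applications of Cauchy–Schwarz give
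$$\langle f,v_1\rangle^2\le\gamma^2\,v_1^\top\Gamma^{1/2}v_1\le\gamma^2\|v_1\|\,n^{-1/2}\|Xv_1\|.\tag{A.8}$$
Take $w_\pm$ from Lemma A.2 and put $W=w_+w_-$. Their difference has the form $d(t)=w_+(t)-w_-(t)=d_0+d_1e^{-st}$. Put $\bar d=|d_0|+|d_1|$.

By (A.4), $W^2h_0\le n^{C_0}$ for some $C_0$. Fix an integer $k$ with $2k-1\ge(4D+C_0)/\epsilon$, and define
$$u=W^2\phi^{2k-1}h_0,\qquad U=\|u\|_\infty,\qquad\chi=|\phi|^{2k-1}h_0.$$
Choose $N$ with $N/\ell\to\infty$ and $N=o(J_0^r)$. By (A.4), (A.6) and Leibniz's rule, $G=W^2\phi^{2k-1}$ satisfies the derivative bounds of Lemma A.3(b) with
$$R=4\big(s+\sqrt{2J+2N+4}\big)+(2k-1)(CN)^{1/(2r)}.$$
Since $J\le J_0/20$, we have $R^2\le(1.6+o(1))J_0$, so the lemma applies with $J'=J_0$. Insert $v_1=\Pi_{J_0}Lu$ in (A.8) and use $\langle f,Lu\rangle=\int u\phi$. Up to a negligible additive term,
$$\Big(\int u\phi\Big)^2\le n^{2\epsilon}\|Lu\|\Big(\frac1n\sum_ie^{2sz_i}u(z_i)^2\Big)^{1/2}.\tag{A.9}$$

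*Step 2: a bound for $U$.* We claim that
$$U^{1/2}\le Cn^{18\epsilon}\mu(\mu+\bar d).\tag{A.10}$$
This is immediate if $U\le n^{-4D}$. Assume therefore that $U>n^{-4D}$, so that negligible terms can be absorbed.

For fixed $j$, the $j$th derivatives of $u$ and $u\phi$ are bounded on $\mathbb R$ by $C_jn^CJ_0^{j/2}$, with $C$ independent of $j$. Apply Lemma A.4 on intervals of length $n^{-\epsilon}$. Since $J_0=n^{o(1)}$, we can fix $j$ so large that the remainder term is $o(n^{-4D-\epsilon})$. Using $u\phi\ge0$, we obtain
$$\|Lu\|_\infty\le Cn^{2\epsilon}U,\qquad\|u\phi\|_\infty\le Cn^\epsilon\int u\phi+o(n^{-\epsilon}U).$$
The part of $\|Lu\|$ coming from $|t|>m$ is negligible, so $\|Lu\|\le Cn^{3\epsilon}U$. At a maximizer of $|u|$ we have $|\phi|^{2k-1}\ge n^{-4D-C_0}$, hence $|\phi|\ge n^{-\epsilon}$. Thus $\|u\phi\|_\infty\ge n^{-\epsilon}U$, and $\int u\phi\ge cn^{-2\epsilon}U$.

It remains to bound the sum in (A.9). Strikes with $|z_i|>m$ contribute a negligible amount. For the others, use $\max_\pm|w_\pm|\le|W|^{1/2}+|d|$. Whatever the option type,
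$$e^{sz_i}|u(z_i)|\le|(Xv)_i|\,\big[(|W|^{3/2}+|d||W|)\chi\big](z_i)\le C|(Xv)_i|\,(U^{3/4}+\bar d\,U^{1/2}).$$
The last inequality uses $W^2\chi\le U$, $\chi\le C$ and $|d|\chi^{1/2}\le C\bar d$.

Substituting these three bounds in (A.9) gives $U^{1/2}\le Cn^{9\epsilon}\mu(U^{1/4}+\bar d)$. This quadratic inequality in $U^{1/4}$ implies (A.10).

*Step 3: localization at $x$.* Let $k_0\ge0$ be the order of vanishing of $\phi$ at $x$. Put $\lambda=n^{-\epsilon/(kk_0+1)}$ and $I=[x,x+\lambda]$. Outside the first quarter of $I$, we have $\chi\ge c\lambda^{2kk_0}$.

Also, $|d|\ge c\lambda\bar d$ on $I$ outside a subinterval of length at most $\lambda/4$. To see this, consider $e^{st}d(t)=d_0e^{st}+d_1$. If $|d_0|$ is below a small fixed multiple of $\bar d$, its modulus is at least $\bar d/2$ on $I$. Otherwise it is monotone, with derivative at least $c\bar d$ in modulus.

On the remaining set, which has measure at least $\lambda/2$, (A.10) gives
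$$|W|\le C\lambda^{-kk_0}n^{18\epsilon}\mu(\mu+\bar d).$$
The function $\underline w=\min_\pm|w_\pm|$ satisfies $\underline w^2\le|W|$ and $\underline w|d|\le2|W|$. Use the first inequality if $\bar d\le\mu$ and the second otherwise. In both cases $\underline w\le Cn^{19\epsilon}\mu$.

One of $w_+$ and $w_-$ therefore obeys this bound on a set of measure at least $\lambda/4$. Apply Lemma A.4 to it. By (A.4), we can fix $j$ so large that the remainder is at most $n^{-D}$. Since $v=Lw_\pm$, we get $|v(x)|\le C\lambda^{-2}n^{19\epsilon}\mu$, which implies (A.7). ∎

**Proof of Proposition 1.** Work on the event $\max_i|z_i|\le B\sqrt\ell$, and put $t_0=(B+1)\sqrt\ell$. Choose an even $N$ with $N/\ell\to\infty$ and $N=o(\sqrt{J_0\ell})$. Let
$$G(t)=\operatorname{sinc}^N\big(e(t-t_0)/\sqrt\ell\big).$$
Then $0\le G\le1$, and $G$ has exponential type $R=eN/\sqrt\ell=o(\sqrt{J_0})$. For $|t-t_0|\ge\sqrt\ell$, and hence at every strike, $G\le e^{-N}$.

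By Bernstein's inequality, $G\ge1/2$ within distance $1/(2R)$ of $t_0$. The function $\phi=(f''-sf')/(Ss)$ equals $f$ times a quadratic with positive leading coefficient. Hence $\phi h_0\ge n^{-C}$ for $|t-t_0|\le\sqrt\ell$.

By Lemma A.3(b), $v_1=\Pi_{J_0}L(Gh_0)$ satisfies $\langle f,v_1\rangle\ge n^{-C}$ and $\|v_1\|\le n^C$, while $\|Xv_1\|$ is negligible. By (A.8), $\gamma$ exceeds every power of $n$. ∎

**Lemma A.5** *Under Assumption 4, there are constants $c_0\in(0,1]$ and $c_4>0$ with the following property. Let $1\le\ell'\le\ell$ be nonrandom and put $H=c_0(\ell')^{1/b}$. Divide $\mathcal W=[x-H,x+H]$ into equal cells of length $\Delta\asymp n^{-3/4}$, and let $\bar q_\pm$ be the cellwise average of $q_\pm$. For each type with $q_\pm(x)>0$,*
$$e^{2st}\bar q_\pm(t)\ge c\exp\big(-c_4\ell'(t-x)^2/H^2\big)\qquad(t\in\mathcal W).\tag{A.11}$$
*With probability tending to one, every $F$ with $F,F'\in L^2$ satisfies*
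$$\frac1n\sum_{\text{type }\pm,\ z_i\in\mathcal W}\frac{F(z_i)^2}{\bar q_\pm(z_i)}\ge\Big(1-\frac1\ell\Big)\Big(\int_{\mathcal W}F^2-2\Delta\|F\|\|F'\|\Big).\tag{A.12}$$

**Proof.** If $b=\infty$, choose $c_0$ so that $q_\pm\ge q_\pm(x)/2$ on $\mathcal W$. If $b<\infty$, choose it so that $c_2c_0^b\le1/8$. In the latter case, $|t-x|^b$ varies by $o(1)$ on each cell and is at most $\ell'(t-x)^2/H^2$ on $\mathcal W$. In both cases, $e^{2st}\ge ce^{-(t-x)^2}$ and $H^2\le\ell'$. This proves (A.11).

Every cell $I$ has expected count $n\int_Iq_\pm\ge cn^{1/8}$. By Chernoff's inequality and a union bound, with probability tending to one, all counts are at least $1-1/\ell$ times their means. Now sum the inequalities $\Delta\min_IF^2\ge\int_IF^2-\Delta\int_I|(F^2)'|$ over the cells. ∎

Since $H\le\sqrt\ell=o(m)$, the window $\mathcal W$ lies in $[-m,m]$.

**Proof of Theorem 2.** By Lemma A.1, it suffices to show that $\Lambda^2\le C\Omega^5/n$ on the event of Lemma A.5 with $\ell'=\ell_*$. Let $v\in V_J$ be a unit vector, and let $w=w_\pm$ for a type with $q_\pm(x)>0$.

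*Step 1: polynomial approximation.* For a large constant $K$, put $N=\lceil K(H\sqrt J+\ell_*)\rceil$. Then $N/H\asymp\Omega$. Let $P$ be the Taylor polynomial of $w$ at $x$ of degree $N-1$.

By (4) and $r\le1$, we have $J\ge c\ell$. Hence $N\le CKJ$ and $R:=s+\sqrt{2J+2N}\le C\sqrt{KJ}$. With $\xi=\ell^{1-1/b}/\sqrt J$ and $K$ large,
$$\frac{eRH}{N}\le\frac{C}{\sqrt K}\min\Big\{1,\frac{\sqrt J}{\ell_*^{1-1/b}}\Big\}\le\frac{C}{\sqrt K}\min\Big\{1,\frac{\log(e+\xi)}{\xi}\Big\}\le(e+\xi)^{-1/2}.$$
Since $N\log(e+\xi)\ge K\ell$, Taylor's theorem and (A.4) give
$$\sup_{\mathcal W}e^{st}|w-P|\le n^C(eRH/N)^N\le n^{C-K/2}.$$
The constants $C$ in this step do not depend on $K$. Fix $K\ge c_4$ so large that the right side is at most $n^{-D}$.

*Step 2: inequalities for a weighted polynomial.* Put $F(t)=P(t)\exp(-2N(t-x)^2/H^2)$. As a function of $\tilde t=2\sqrt N(t-x)/H$, it belongs to $V_{N-1}$, and $\mathcal W$ becomes $|\tilde t|\le2\sqrt N$. Lemma A.2(a) and Chebyshev's inequality give
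$$\int_{\mathcal W}F^2\ge\tfrac12\|F\|^2,\qquad\|F'\|\le C\Omega\|F\|,\qquad|F^{(i)}(x)|\le C\Omega^{i+1/2}\|F\|\quad(i\le2).$$
These are elementary cases of the restricted-range and Markov–Nikolskii inequalities treated in Levin and Lubinsky (2001). At $x$ we have $P=F$, $P'=F'$ and $P''=F''+4NH^{-2}F$. Therefore
$$v(x)^2=(LP)(x)^2\le C\Omega^5\|F\|^2.$$

*Step 3: sampling.* By (A.11), $F^2/\bar q_\pm\le Ce^{2st}P^2$ on $\mathcal W$. Since $\Delta\Omega\to0$, (A.12), Step 1 and (2) give
$$\|F\|^2\le\frac Cn\sum_{\text{type }\pm,\ z_i\in\mathcal W}e^{2sz_i}P(z_i)^2\le\frac Cn\|Xv\|^2+Cn^{-2D}\le\frac Cn\|v\|_A^2.$$
Combining this with Step 2 and (3) completes the proof. ∎

Let $f_0$ denote the standard normal density.

**Lemma A.6** *Suppose $f_0\in\mathcal F(M/2)$, and fix $\zeta>0$ and $\delta\in(0,1)$. Let $G$ be real on $\mathbb R$ and entire of exponential type at most $R$, where $R\ge1$, with $\sup_t(1+t^2)|G(t)|\le n^{-\zeta}$. Assume*
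$$R^2\le2(1-\delta)(\zeta\ell/p)^{1/r}\ \text{ if }r<1,\qquad R^2\le e^{-8p}\zeta\ell/(2p)\ \text{ if }r=1.$$
*Then $f_0+L(Gh_0)\in\mathcal F(M)$ for all large $n$, uniformly in $G$.*

**Proof.** Bernstein's inequality, applied to $G$ and $tG$, gives $\|\tilde G\|_\infty\le\epsilon_n:=CR^2n^{-\zeta}\to0$. Thus $|L(Gh_0)|\le f_0$. By Lemma A.3(a), $f_0+L(Gh_0)$ is a density, and it obeys the required tail bound.

It remains to show that $a_j=\langle L(Gh_0),h_j\rangle$ is $o(e^{-pj^r})$ uniformly in $j$. We have $|a_j|\le\epsilon_n$. Since $\tilde G$ has type at most $R$, (A.5) also gives
$$|a_j|\le\epsilon_n\Big(\frac{R^2}{2(j-N)}\Big)^{N/2}\qquad(0\le N<j).$$
Put $j_0=(1-\delta/2)(\zeta\ell/p)^{1/r}$ if $r<1$, and $j_0=\zeta\ell/(2p)$ if $r=1$. Then $\epsilon_ne^{pj_0^r}\to0$, which settles $j\le j_0$.

Let $j>j_0$. If $r<1$, take $N=\lfloor\delta j/4\rfloor$. The ratio in parentheses is at most $(1-\delta)/(1-3\delta/4)<1$, so $|a_j|\le C\epsilon_ne^{-cj}$. If $r=1$, take $N=\lfloor j/2\rfloor$. The ratio is at most $e^{-8p}$, so $|a_j|\le\epsilon_ne^{-pj}$. ∎

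**Proof of Theorem 3.** We construct $G$ satisfying Lemma A.6 with $\zeta=1/4$ and $\delta=1/2$, such that
$$n\int G^2q\le C,\qquad|L(Gh_0)(x)|\ge c\,\delta_n.\tag{A.13}$$
By Lemma A.3(a), the Kullback–Leibler divergence between the laws of the data under $f_0$ and $f_0+L(Gh_0)$ is then
$$\frac{n}{2\sigma_\varepsilon^2}\int e^{2st}G^2h_0^2\,q\le C'.$$
Any test between two laws with divergence at most $C'$ has maximal error probability at least $e^{-C'}/4$ (Tsybakov, 2009, Theorem 2.2). The theorem therefore follows from (A.13).

*Case $1/(2r)+1/b\ge1$.* Take $R=c\,\ell^{1/(2r)}$ with $c$ small, and
$$G(t)=\sqrt{R/n}\,\operatorname{sinc}^2(R(t-x)/2).$$
This function has type $R$ and satisfies Lemma A.6, and $n\int G^2\le C$. Since $G'(x)=0$ and $G''(x)=-R^2G(x)/6$, (A.13) holds.

*Case $1/(2r)+1/b<1$.* Here $b>2$. We multiply a rapidly oscillating polynomial by a band-limited envelope, as in the construction of superoscillations by Chremmos and Fikioris (2015). Let $N$ be the largest odd integer below $\ell/(10\log\ell)$, and let $H=KN^{1/b}$ with $K\ge1$ a large constant. With $T_N$ the Chebyshev polynomial, put
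$$P(y)=\frac{H\,T_N(y/H)}{Ny},\qquad G(x+y)=\sqrt{\frac{N}{Hn}}\;P(y)\operatorname{sinc}^{N+1}\Big(\frac{y}{N+1}\Big).$$
The polynomial $P$ is even, with $|P(0)|=1$ and $P''(0)/P(0)=-(N^2-1)/(3H^2)$. Moreover,
$$|P(y)|\le\min\{1,H/(N|y|)\}\ \text{ for }|y|\le H,\qquad|P(y)|\le(2|y|/H)^{N-1}\ \text{ for }|y|>H.$$
The function $G$ has type $1$. Considering $|y|\le N+1$ and $|y|>N+1$ separately gives
$$(1+t^2)|G(t)|\le C\sqrt{N/n}\,(2N+2)^{N+1}\le n^{-1/4}.$$
So Lemma A.6 applies.

The region $|y|\le H$ contributes at most $CH/N$ to $\int P(y)^2q(x+y)\,dy$. If $b=\infty$, the rest vanishes for large $K$. If $b<\infty$ and $c_3K^b\ge3$, the rest is at most
$$CH\int_1^\infty\exp\big(2N\log(2t)-c_3K^bNt^b\big)\,dt\le CH\int_1^\infty e^{-Nt}dt\le CH/N.$$
This proves the first part of (A.13). The second follows from $G'(x)=0$, from $|G''(x)|\ge|G(x)|(N^2-1)/(3H^2)$, and from $N/H\asymp(\ell/\log\ell)^{1-1/b}\to\infty$. ∎

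**Proof of Theorem 4.** Steps 1–4 prove (i). Fix $\delta\in(0,1)$.

*Step 1: an upper bound for $\Lambda$.* Apply Lemma A.5 with $\ell'=\ell$. The condition on $J$ says that $H\sqrt J/\ell\to\infty$. We can therefore choose $N$ with $N/\ell\to\infty$ and $N/H=o(\sqrt J)$, and then $N=o(J)$. Put $\lambda=\sqrt N/H\to\infty$ and $\chi(t)=e^{-\lambda^2(t-x)^2/2}$. Cauchy's estimate on a circle of radius $\sqrt j/\lambda$ gives
$$|\chi^{(j)}(t)|\le(\lambda\sqrt{ej})^je^{-\lambda^2(t-x)^2/4}.$$

For a unit vector $v\in V_J$ and a type with $q_\pm(x)>0$, let $F=w_\pm\chi$. By (A.4) and Leibniz's rule,
$$\|F^{(N)}\|\le n^C\big(s+\sqrt{2J+2N}+\sqrt e\,N/H\big)^N=n^C\big((1+o(1))\sqrt{2J}\big)^N.$$
Put $R_1=(1+\delta)\sqrt{2J}$. The part of $F$ with frequencies outside $[-R_1,R_1]$ has third-order Sobolev norm at most $CR_1^{3-N}\|F^{(N)}\|$, which is negligible. Apply Fourier inversion and Cauchy–Schwarz to the remaining part. Up to negligible terms,
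$$\|F'\|\le R_1\|F\|,\qquad|F^{(j)}(x)|^2\le\frac{R_1^{2j+1}}{(2j+1)\pi}\|F\|^2\quad(j\le2).$$
We have $Ss\,v(x)=F''(x)+sF'(x)+\lambda^2F(x)$ and $\lambda=o(R_1)$. Hence, again up to a negligible term,
$$v(x)^2\le(1+o(1))\frac{R_1^5}{5\pi S^2s^2}\|F\|^2.$$

The integral of $F^2$ outside $\mathcal W$ is at most $n^Ce^{-N/2}$. Uniformly on $\mathcal W$,
$$\frac{\chi(t)^2}{e^{2st}\bar q_\pm(t)}\le\frac{1+o(1)}{e^{2sx}q_\pm(x)}.$$
This follows from continuity near $x$, and from (A.11) and $N/\ell\to\infty$ away from $x$. So (A.12) gives, up to a negligible term,
$$e^{2sx}q_\pm(x)\|F\|^2\le\frac{1+o(1)}{n}\sum_{\text{type }\pm}(Xv)_i^2.$$
Combine this with the bound for $v(x)^2$ and sum over the types. The negligible terms are absorbed using $\|v\|_A^2\ge n^{-D}$. We obtain
$$\Lambda^2\le(1+o_p(1))(1+\delta)^5\,\mathcal V(2J)^{5/2}/n.\tag{A.14}$$

*Step 2: a nearly extremal function.* Choose a real even Schwartz function $\psi$ with Fourier transform supported in $[-1,1]$, $\|\psi\|=1$ and $\psi''(0)^2\ge(1-\delta)/(5\pi)$. It exists because the value $1/(5\pi)$ is attained by the Fourier transform proportional to $\xi^2$ on $[-1,1]$, which can be approximated in $L^2$ by smooth functions.

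For $R\to\infty$ with $R=o(n)$, put $u(t)=\psi(R(t-x))h_0(t)$ and $\Sigma=\sum_ie^{2sz_i}u(z_i)^2$. Dominated convergence for the mean, together with $\operatorname{Var}\Sigma\le CE\Sigma$, gives
$$\Sigma=(1+o_p(1))\,nR^{-1}e^{2sx}h_0(x)^2q(x).$$
Also $Lu(x)=(1+o(1))R^2\psi''(0)h_0(x)/(Ss)$. Thus
$$(Lu)(x)^2/\Sigma\ge(1-\delta-o_p(1))\,\mathcal VR^5/n.\tag{A.15}$$

Now take $R=(1-\delta)\sqrt{2J}$ and $v_1=\Pi_JLu$. Lemma A.3(b) applies by Bernstein's inequality. Since $J\le n^{1/3}$, we have $v_1^\top Qv_1\le C\alpha R^3=o(n/R)$. Hence $\|v_1\|_A^2=(1+o_p(1))\Sigma$, and
$$\Lambda^2\ge\frac{v_1(x)^2}{\|v_1\|_A^2}\ge\big((1-\delta)^6-o_p(1)\big)\mathcal V(2J)^{5/2}/n.\tag{A.16}$$
As $\delta$ is arbitrary, (A.14) and (A.16) give $n(2J)^{-5/2}\Lambda^2\to_p\mathcal V$.

*Step 3: the weights and the bias.* Put $v_*=A^{-1}h(x)/\Lambda$, and let $v_2=\pm v_1/\|v_1\|_A$, with the sign chosen so that $v_2(x)\ge0$. Both have unit $A$-norm, and their $A$-inner product is $v_2(x)/\Lambda\ge(1-\delta)^3-o_p(1)$. Therefore
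$$\|\omega/\Lambda-Xv_2\|^2+\|Q^{1/2}(v_*-v_2)\|^2=\|v_*-v_2\|_A^2\le6\delta+o_p(1).\tag{A.17}$$
By Step 2, $\max_i(Xv_2)_i^2=O_p(\sqrt J/n)$ and $\|Q^{1/2}v_2\|=o_p(1)$. Letting $\delta\downarrow0$, we conclude that $\max_i|\omega_i|=o_p(\Lambda)$ and $\|Q^{1/2}v_*\|=o_p(1)$.

By (A.3), $\|\omega\|/\Lambda\to_p1$, which proves the first claim. By (A.1),
$$\hat f_u(x)-f(x)=\omega^\top\varepsilon+o_p(\Lambda),\tag{A.18}$$
where the remainder does not depend on $\varepsilon$ and is uniform over $\mathcal F(M)$. Lyapunov's theorem, applied conditionally on $Z$, gives $\omega^\top\varepsilon/(\sum_i\omega_i^2\sigma_i^2)^{1/2}\to_dN(0,1)$.

*Step 4: the standard error.* By Chebyshev's inequality and $\max_i|\omega_i|=o_p(\Lambda)$, we have $\sum_i\omega_i^2(\varepsilon_i^2-\sigma_i^2)=o_p(\Lambda^2)$.

By (A.2), $\hat\varepsilon-\varepsilon$ equals $-XA^{-1}X^\top\varepsilon$ plus a vector of bounded norm. So $e_i=E[(\hat\varepsilon_i-\varepsilon_i)^2\mid Z]$ satisfies $\max_ie_i\le C$ and $\sum_ie_i\le CJ$. By (A.17),
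$$\Lambda^{-2}\sum_i\omega_i^2e_i\le C\delta+o_p(1)+O_p(J^{3/2}/n).$$
Hence $\sum_i\omega_i^2(\hat\varepsilon_i-\varepsilon_i)^2=o_p(\Lambda^2)$. It follows that $\sum_i\omega_i^2\hat\varepsilon_i^2/\sum_i\omega_i^2\sigma_i^2\to_p1$, which completes the proof of (i).

*Step 5: the minimax constant.* Under the conditions of (ii), $J=\lceil(1+\epsilon)J_*\rceil$ satisfies Assumption 3 and $J/\ell^{2-2/b}\to\infty$. By (A.18),
$$\mathcal R(\hat f_u)=(1+o_p(1))(1+\epsilon)^{5/2}\sigma_\varepsilon^2\,\mathcal V(2J_*)^{5/2}/n.$$

For the lower bound, note that $b\ge2$ and $1/(2r)+1/b>1$ force $r<1$. Take $u$ as in Step 2 with $R=(1-\delta)\sqrt{2J_*}$. Put $\zeta=(1-\delta)^r/2$ and $\theta_n=n^{-\zeta}/\ell$. By Lemma A.6, $f_0+\theta Lu\in\mathcal F(M)$ for $|\theta|\le\theta_n$. Given $Z$, this is a Gaussian linear model in $\theta$ with Fisher information $\mathcal I=\Sigma/\sigma_\varepsilon^2$.

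The van Trees inequality (Gill and Levit, 1995), with the squared-cosine prior on $[-\theta_n,\theta_n]$, bounds the maximal mean squared error for $\theta$ from below by $(\mathcal I+\pi^2/\theta_n^2)^{-1}$. Since $\zeta<1/2$, we have $\theta_n^2\mathcal I\to_p\infty$. By (A.15),
$$\inf_T\mathcal R(T)\ge\frac{(Lu)(x)^2}{\mathcal I+\pi^2/\theta_n^2}\ge\big((1-\delta)^6-o_p(1)\big)\sigma_\varepsilon^2\,\mathcal V(2J_*)^{5/2}/n.$$
Both $\delta$ and $\epsilon$ are arbitrary, so (ii) follows. ∎
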